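# A Short Proof of the Information Gain Bounds for Spectral Mixture Kernels on Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees in Bayesian optimization depend on the maximum information gain $\gamma(T)$ of the kernel. For a bounded domain in $\mathbb R^d$, with fixed kernel parameters and fixed positive noise variance, Zhang, Zhao, He and Hua bound this quantity by $\mathcal O(T^{(d^2+d)/(d^2+d+1)}\log T)$ for Cauchy spectral mixtures and by $\mathcal O((\log T)^{d+1})$ for Gaussian spectral mixtures. This note derives both bounds from one inequality for countable Gaussian mixtures, proved with the exponential series and rank-one determinant updates. The Gaussian bound follows by substitution. The Cauchy bound follows, without its logarithmic factor, because a Cauchy density lies below a weighted sum of Gaussians centered at the integer points. The proof needs no operator spectra, function spaces, discretization of the domain or truncation estimates. A short refinement recovers the known sharp upper rates for the squared exponential and exponential kernels, and gives $\mathcal O(\sqrt T(\log T)^{d-1})$ for mixtures of product Cauchy densities.

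**Keywords:** Bayesian Optimization, Information Gain, Spectral Mixture Kernel

## 1 Introduction

Bayesian optimization chooses expensive experiments with the help of a Gaussian process (GP) model. Its standard guarantees are expressed through the maximum information gain, which is the most that $T$ noisy observations can reveal about the process. Zhang et al. [1] proposed Cauchy and Gaussian spectral mixture kernels (CSM and GSM) for catalyst discovery. Their main theoretical result, Theorem 3 of [1], bounds the information gain of both families. The difficulty is that the bound must hold for every placement of the observations.

Several methods address this difficulty. Srinivas et al. (2012) [2] reduced the problem to the spectrum of an integral operator, using a discretization of the domain and greedy submodular maximization. Zhang et al. combined that reduction with Widom's eigenvalue asymptotics [3] and the Gaussian eigenvalue estimates of Seeger et al. (2008) [4]. Vakili et al. (2021) [5] gave a shorter reduction, which assumes uniformly bounded eigenfunctions. Iwazaki (2026) [6] sharpened the squared exponential rate on the sphere. The closest work is that of Janz, Akhavan and Tsybakov (2026) [7], whose general results imply the theorem of [1] with no eigenfunction assumption. They majorize the kernel by a low-rank part plus a small remainder, using one approximation method for kernels of finite smoothness and another for entire kernels.

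Here we treat the rough kernel as a case of the smooth one. A Cauchy density is dominated by a Gaussian mixture whose components all have the same width. Moving the center of a component multiplies its Taylor features by a phase and leaves their size unchanged. A single estimate on these features therefore handles both families, and the growth of $\gamma(T)$ is controlled by which powers of the mixture weights are summable.

The contribution is this proof. It is given in full in Appendix A.1 and uses none of the results above.

## 2 Results

### 2.1 Spectral Mixture Kernels

Write $\tau=x-y$, and let $\|\cdot\|$ be the Euclidean norm. After absorbing factors of $2\pi$ into the parameters, every CSM or GSM kernel of [1] has the form

$$
k(\tau)=\sum_{q=1}^{Q}w_q\,h(B_q\tau)\cos(\mu_q^\top\tau),
\qquad
h(u)=\int_{\mathbb R^d}e^{is^\top u}p(s)\,ds. \tag{1}
$$

Here $w_q\ge0$, $\mu_q\in\mathbb R^d$, and the $B_q$ are real $d\times d$ matrices, possibly singular. The probability density $p$ is one of the following.

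| Family | $p(s)$ | $h(u)$ |
|---|---|---|
| GSM | $\varphi(s)=(2\pi)^{-d/2}e^{-\lVert s\rVert^2/2}$ | $e^{-\lVert u\rVert^2/2}$ |
| Product CSM | $\pi^{-d}\prod_{l=1}^d(1+s_l^2)^{-1}$ | $e^{-\lVert u\rVert_1}$ |
| Radial CSM | $c_d(1+\lVert s\rVert^2)^{-(d+1)/2}$ | $e^{-\lVert u\rVert}$ |

The GSM kernel of [1] corresponds to $B_q=2\pi\Sigma_q^{1/2}$. The CSM kernel appears in [1] in three forms, which differ when $d\ge2$. Eq. (1) covers all three:

- The coordinatewise product in Eq. (9) of [1] is a product CSM with diagonal $B_q$, since a product of $d$ cosines is an average of $2^d$ cosines.
- The envelope $\exp(-2\pi|\tau^\top\gamma_q|)$ in Theorem 2 of [1] is obtained when the only nonzero row of $B_q$ is $2\pi\gamma_q^\top$.
- The density used in the proof of Lemma 8 of [1] is the radial one.

### 2.2 Information Gain and Regret Bound

For a domain $\mathcal X$ and a noise variance $\sigma^2$, define

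$$
\gamma(T)=\sup_{x_1,\dots,x_T\in\mathcal X}\ \frac12\log\det(I+\sigma^{-2}K),
\qquad K=[k(x_t-x_{t'})]_{t,t'=1}^T .
$$

Repeated points are allowed, which can only increase the supremum.

**Theorem 1.** *Let $\mathcal X\subset\mathbb R^d$ be bounded, let $\sigma^2>0$, and fix a kernel of the form (1). As $T\to\infty$:*

*a) For a product or radial CSM kernel, $\gamma(T)=\mathcal O(T^\theta)$ for every fixed $\theta\in(\frac d{d+1},1]$. In particular,*

$$\gamma(T)=\mathcal O\Big(T^{\frac{d^2+d}{d^2+d+1}}\Big).$$

*b) For a GSM kernel, $\gamma(T)=\mathcal O\big((\log T)^{d+1}\big)$.*

*The bound in a) also holds for the sum of a CSM kernel and a GSM kernel.*

The constants depend only on $d$, $\sigma$, the kernel parameters, an upper bound on $\sup_{x\in\mathcal X}\|x\|$, and, in a), $\theta$.

Theorem 1 contains Theorem 3 of [1]. The proof there also needs a bounded domain, since it invokes a result for compact sets. This assumption cannot be dropped: for the squared exponential kernel on $\mathbb R^d$, widely separated points make $\gamma(T)$ linear in $T$.

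Estimating the same sums more carefully gives better rates. This refinement is proved in Appendix A.2 and is not needed for Theorem 1.

**Proposition 2.** *Under the assumptions of Theorem 1:*

*a) For a product CSM kernel, $\gamma(T)=\mathcal O\big(\sqrt T(\log T)^{d-1}\big)$.*

*b) For a radial CSM kernel, $\gamma(T)=\mathcal O\big(T^{d/(d+1)}\big)$.*

*c) For a GSM kernel, $\gamma(T)=\mathcal O\big((\log T)^{d+1}(\log\log T)^{-d}\big)$.*

Regret bounds follow in the usual way. Suppose that $\mathcal X$ is finite, $k(0)\le1$, $f\sim\mathcal{GP}(0,k)$, and the observation errors are independent $\mathcal N(0,\sigma^2)$ variables. Fix $\delta\in(0,1)$ and run GP-UCB with $\beta_t=2\log(|\mathcal X|t^2\pi^2/(6\delta))$. Theorem 1 of [2] states that, with probability at least $1-\delta$, the cumulative regret at every time $T$ is at most

$$\sqrt{8T\beta_T\,\gamma(T)/\log(1+\sigma^{-2})}.$$

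Each of the bounds above can be substituted into this expression.

## 3 Discussion

### 3.1 Comparison with Earlier Proofs

The proof rests on one inequality, Lemma 3 below. If $k$ is dominated by a Gaussian spectral mixture with weights $a_j$ and uniformly bounded spectral widths, then on a bounded domain

$$
\gamma(T)\le \frac{C}{\theta^{d+1}}\sum_j\Big(\frac{Ta_j}{\sigma^2}\Big)^{\theta}
\qquad\text{for all }0<\theta\le1 .
$$

For a GSM kernel the sum is finite, and we take $\theta=1/\log T$. For a CSM kernel the weights are multiples of the lattice values $p(n)$, and any $\theta$ with $\sum_np(n)^\theta<\infty$ will do.

This replaces the three external results used in [1]: the reduction to operator spectra, Widom's theorem and the Gaussian eigenexpansion. It also handles arbitrary weights, locations and scales directly, whereas the eigenvalue lemmas of [1] are worked out for one standard component.

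The route of [7] bounds the effective dimension by a rank plus a remainder, optimizes the rank, and integrates over the noise level (their Theorem 1, Lemma 2 and Corollary 3). For rough kernels, it controls the remainder by native-space embeddings and sampling inequalities. For Gaussian kernels, it uses Chebyshev expansions of an entire extension.

For the present kernels, those two constructions could be replaced by nearest-grid-point approximation and Taylor truncation. That shortened argument would still need a rank-plus-remainder lemma and two different approximations, each with its own error estimate and choice of rank. The proof below uses one expansion and sums all its terms as a geometric series.

The scope of [7] is wider, since it includes nonstationary kernels and lower bounds. For the exponential and squared exponential kernels on a cube, the rates in Proposition 2 b) and c) are already proved there and shown to be sharp. For Cauchy–Gaussian mixtures, Zhao et al. [8] state the rate $\mathcal O(T^{(d+1)/(d+2)}(\log T)^{2d-1})$. No lower bounds are proved here.

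### 3.2 Origin of the Ingredients

Taylor features of the Gaussian kernel are well known; see Cotter et al. [9]. Jézéquel et al. [10] truncate them to obtain $\mathcal O((\log T)^{d+1})$ regret in online regression.

The determinant step is a form of Hadamard's inequality. Its analogue for random designs appears in [4], and Hu and Simchi-Levi [11] use Hadamard's inequality to bound the information gain of a specially constructed kernel. Passing to a positive semidefinite majorant is also a step in [7].

Dividing frequency space into unit cubes and summing a small power of the local weights is an idea from the singular value estimates of Birman and Solomyak [12]. What this note adds is the use of a lattice of Gaussians as the majorant, which lets the Taylor feature estimate prove the Cauchy bound as well.

## 4 Conclusion

On bounded domains and for fixed parameters, the Cauchy and Gaussian information gain bounds of [1] are two cases of one elementary inequality. Since majorants can be added, the argument also covers the combined CSM+GSM kernel, which [1] discusses only heuristically.

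## Appendix A Technical Proofs

### A.1 Proof of Theorem 1

Write $k\preceq G$ if every Gram matrix of $G-k$ is Hermitian positive semidefinite. Multi-indices $\alpha$ range over $\{0,1,2,\dots\}^d$, with the usual notation $|\alpha|$, $\alpha!$ and $u^\alpha$.

**Lemma 3.** *Let $k$ be a positive semidefinite kernel with $k\preceq G$ on $\mathcal X$, where*

$$
G(\tau)=\sum_j a_j\,e^{i\omega_j^\top\tau-\|B_j\tau\|^2/2}
$$

*is a finite or countable sum with $a_j\ge0$, $\sum_ja_j<\infty$, $\omega_j\in\mathbb R^d$ and $B_j\in\mathbb R^{d\times d}$. Suppose that $\|B_jx\|\le R$ for all $j$ and all $x\in\mathcal X$. Then, for every $T\ge1$ and $0<\theta\le1$,*

$$
2\gamma(T)\le\frac{2^de^{R^2}}{\theta^{d+1}}\sum_j\Big(\frac{Ta_j}{\sigma^2}\Big)^\theta .
$$

*Proof.* The series $e^{u^\top v}=\sum_\alpha u^\alpha v^\alpha/\alpha!$ gives

$$
G(x-y)=\sum_{j,\alpha}\phi_{j\alpha}(x)\overline{\phi_{j\alpha}(y)},
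\qquad
\phi_{j\alpha}(x)=\sqrt{\frac{a_j}{\alpha!}}\;(B_jx)^\alpha\,e^{i\omega_j^\top x-\|B_jx\|^2/2}.
$$

Since $2^{|\alpha|}u^{2\alpha}/\alpha!$ is one term of the nonnegative series for $e^{2\|u\|^2}$,

$$
|\phi_{j\alpha}(x)|^2\le a_j\,e^{R^2}2^{-|\alpha|}\qquad(x\in\mathcal X). \tag{A1}
$$

Fix $x_1,\dots,x_T\in\mathcal X$ and put $v_{j\alpha}=\sigma^{-1}(\phi_{j\alpha}(x_t))_{t=1}^T$. Then $\sigma^{-2}K\preceq\sum_{j,\alpha}v_{j\alpha}v_{j\alpha}^*$, and the sum converges by (A1). For any Hermitian $M\succeq I$,

$$
\det(M+vv^*)=(1+v^*M^{-1}v)\det M\le(1+\|v\|^2)\det M .
$$

Start from $I$, add the rank-one terms one at a time, and pass to the limit. The determinant is continuous and is monotone on positive definite matrices, so

$$
\log\det(I+\sigma^{-2}K)\le\sum_{j,\alpha}\log(1+\|v_{j\alpha}\|^2)\le\frac1\theta\sum_{j,\alpha}\|v_{j\alpha}\|^{2\theta}. \tag{A2}
$$

The last step uses $\theta\log(1+t)\le\log(1+t^\theta)\le t^\theta$ for $t\ge0$.

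By (A1), $\|v_{j\alpha}\|^{2\theta}\le e^{R^2}(Ta_j/\sigma^2)^\theta\,2^{-\theta|\alpha|}$. Convexity gives $2^{-\theta}\le1-\theta/2$, and hence

$$
\sum_\alpha2^{-\theta|\alpha|}=(1-2^{-\theta})^{-d}\le(2/\theta)^d .
$$

Substituting into (A2) proves the lemma. □

In both cases below, the matrices come from the finite list $B_1,\dots,B_Q$. Since $\mathcal X$ is bounded, a finite $R$ exists.

**Gaussian mixtures.** Writing each cosine as the average of two exponentials puts $k$ itself in the form $G$, with $2Q$ terms. For $T\ge3$, take $\theta=1/\log T$. Then $(Ta_j/\sigma^2)^\theta\le e\max(1,a_j/\sigma^2)$, and Lemma 3 gives $\gamma(T)=\mathcal O((\log T)^{d+1})$. This proves b).

**Cauchy mixtures.** For either Cauchy density, every first partial derivative of $\log p$ is at most $d$ in absolute value. So if $n\in\mathbb Z^d$ and $s\in n+[0,1)^d$, then $p(s)\le e^{d^2}p(n)$, while $\varphi(s-n)\ge(2\pi e)^{-d/2}$. With $C_d=e^{d^2}(2\pi e)^{d/2}$, it follows that

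$$
\Delta(s):=C_d\sum_{n\in\mathbb Z^d}p(n)\varphi(s-n)-p(s)\ \ge\ 0\qquad(s\in\mathbb R^d).
$$

The series $\sum_np(n)^\theta$ converges when $2\theta>1$ in the product case, and when $(d+1)\theta>d$ in the radial case. It therefore converges in both cases for $\theta>d/(d+1)$. Taking $\theta=1$ shows that $\Delta$ is integrable and that we may define

$$
G(\tau)=\sum_{q,\,\pm,\,n}\frac{C_dw_q}{2}\,p(n)\;e^{i(B_q^\top n\pm\mu_q)^\top\tau-\|B_q\tau\|^2/2}. \tag{A3}
$$

From Eq. (1) and the identity $\int e^{is^\top u}\varphi(s-n)\,ds=e^{in^\top u-\|u\|^2/2}$,

$$
G(\tau)-k(\tau)=\sum_{q,\,\pm}\frac{w_q}{2}\int e^{i(B_q^\top s\pm\mu_q)^\top\tau}\,\Delta(s)\,ds .
$$

This is a nonnegative mixture of the rank-one kernels $e^{i\omega^\top x}\,\overline{e^{i\omega^\top y}}$, so $k\preceq G$. For fixed $\theta\in(\frac d{d+1},1]$, Lemma 3 now gives

$$
\gamma(T)\le C\,T^\theta\sum_np(n)^\theta=\mathcal O(T^\theta).
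$$

The value $\theta=\frac{d^2+d}{d^2+d+1}$ is admissible because $d^2+d>d$. This proves a). Adding a GSM kernel adds only finitely many terms to (A3), so the same bound holds for the sum. □

### A.2 Proof of Proposition 2

Constants $C$ may change from line to line. They depend only on the fixed quantities listed after Theorem 1, excluding $\theta$.

**Cauchy mixtures.** Apply (A1) and the first inequality in (A2) to the majorant (A3). This gives

$$
\gamma(T)\le Q\sum_\alpha F\big(CT2^{-|\alpha|}\big),
\qquad F(t)=\sum_{n\in\mathbb Z^d}\log(1+tp(n)). \tag{A4}
$$

Let $N(r)=\#\{n\in\mathbb Z^d:p(n)\ge1/r\}$. For every $\rho>0$, at most $3\rho$ integers $\ell$ satisfy $\max(1,|\ell|)\le\rho$. We use this to bound $N$.

- In the radial case, $p(n)\ge1/r$ forces $\max(1,|n_l|)\le(c_dr)^{1/(d+1)}$ for each $l$. Hence $N(r)\le Cr^{d/(d+1)}$.
- In the product case, it forces $\prod_l\max(1,|n_l|)\le\sqrt r$, so $N(r)=0$ for $r<1$. For $r\ge1$, fixing $n_1,\dots,n_{d-1}$ leaves at most $3\sqrt r/\prod_{l<d}\max(1,|n_l|)$ choices of $n_d$. Summing over $|n_l|\le\sqrt r$ for $l<d$ gives $N(r)\le3\sqrt r\,(3+\log r)^{d-1}$.

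Thus $N(r)\le Cr^\eta\log^m(e+r)$ for all $r>0$, where $(\eta,m)=(\frac d{d+1},0)$ in the radial case and $(\eta,m)=(\frac12,d-1)$ in the product case.

For $t>0$, sum the identity

$$\log(1+tp(n))=\int_{1/(tp(n))}^\infty\frac{dz}{z(1+z)}$$

over $n$. Tonelli's theorem and the inequality $\log(e+tz)\le2\log(e+t)\log(e+z)$ give

$$
F(t)=\int_0^\infty\frac{N(tz)}{z(1+z)}\,dz
\le Ct^\eta\log^m(e+t)\int_0^\infty\frac{z^{\eta-1}\log^m(e+z)}{1+z}\,dz .
$$

The last integral is finite because $0<\eta<1$. Substitution in (A4) yields

$$
\gamma(T)\le CT^\eta\log^m(e+T)\sum_\alpha2^{-\eta|\alpha|}=\mathcal O\big(T^\eta(\log T)^m\big),
$$

which proves a) and b).

**Gaussian mixtures.** For any $b>1$, using the series for $e^{b\|u\|^2}$ in the derivation of (A1) gives

$$
|\phi_{j\alpha}(x)|^2\le a_j\,e^{bR^2}b^{-|\alpha|}.
$$

Let $T\ge3$ and $L=\log T$. Take $b=L$, and take $\theta=1/L$ in (A2). There are $2Q$ indices $j$, and $(Te^{bR^2})^\theta=e^{1+R^2}$. Therefore

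$$
\gamma(T)\le CL\,\big(1-e^{-(\log L)/L}\big)^{-d}\le CL\Big(\frac{2L}{\log L}\Big)^d,
$$

where the last step uses $1-e^{-z}\ge z/2$ on $[0,1]$. This proves c). □
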